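# An elementary proof of the coverage theorem for maximizers of intensity functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Peak periods of a periodic Poisson process can be located by dividing the period into cells and keeping those whose counts are close to the largest. Futschik and Huang (2005) derived the asymptotic coverage of this rule by strong approximation. We give a short proof that passes to the square roots of the counts. Their two coverage bounds then follow from Markov's inequality and the central limit theorem for one binomial variable, under their assumptions with the logarithmic growth conditions removed. Their third assertion, an exact limit for intensities with a flat top, can fail for cells at the edge of the flat part. Under a weakened growth condition, we prove it for precisely those sequences of cells for which it is true.

*MSC:* 62G15 (primary); 60F05; 62M30 (secondary)

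*Keywords:* Intensity functions; Confidence sets; Square-root transformation; Multinomial maxima

## 1. Introduction

When staff or capacity has to be planned from a record of arrivals, one wants to know at which times the arrival rate peaks. This is closely related to estimating the mode of a density, a problem going back to Parzen (1962). Recently, Paul and Kuchibhotla (2025) constructed finite-sample confidence sets for the mode of a unimodal distribution, and Kim and Ramdas (2025) studied confidence sets for the index of the smallest of many possibly tied means. For Poisson intensities, Futschik and Huang (2005) proposed sets that remain valid when the maximum is attained on a whole interval. Our subject is their main result, Theorem 1, on sets built from a partition.

Their proof replaces the empirical process by Brownian bridges, using the theorem of Komlós et al. (1975). It bounds the largest increment through the Brownian modulus of continuity, and expands the random denominator of the statistic using an oscillation bound for empirical processes. They also mention, without details, that a normal approximation to the Poisson distribution could be used. Such an approximation has to be accurate far into the tail, since a maximum over many cells is involved; see Anderson et al. (1997) for maxima of independent Poisson variables. For equiprobable multinomial cells, Raab and Steger (1998) located the largest count by first and second moments. We know of no other written proof of the coverage theorem.

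The proof below starts from the inequality
$$\frac{M-y}{\sqrt M}\le 2(\sqrt M-\sqrt y),\qquad M>0,\ y\ge0 .$$
If $M$ is the largest count and $y$ the count under examination, the left side is the statistic of Futschik and Huang. The right side has no random denominator, and square roots of binomial counts obey a Gaussian upper tail bound at every sample size. The coverage bounds therefore need no approximation of the maximum and no expansion of the denominator.

The individual tools are classical. The square-root transformation of counts goes back to Bartlett (1936), and the tail bound is due to Okamoto (1959). For the exact limit we use the comparison with independent Poisson counts found in Mitzenmacher and Upfal (2005, Section 5.4). We prove both the tail bound and the comparison where they are needed. From Futschik and Huang we keep the ideas of conditioning on the sample size and of treating the maximum and the examined cell separately.

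To fix the setting, let a Poisson process be observed on $[0,m]$, with $m$ an integer, and let $N$ be the number of its points. Its intensity $\lambda^*$ has period 1 and satisfies $0<\int_0^1\lambda^*<\infty$. The density $\lambda=\lambda^*/\int_0^1\lambda^*$ is assumed to attain a finite maximum $\lambda_{\max}$, and
$$S=\{t\in[0,1]:\lambda(t)=\lambda_{\max}\}.$$

Section 2 states the theorem and explains the correction that its third part needs. All proofs are in Section 3.

## 2. The coverage theorem for partitions

Divide the period into $k=k(N)$ cells $I_j=((j-1)/k,j/k]$, and let $N_j$ count the points that fall in $I_j$ modulo 1. Put
$$M=\max_j N_j,\qquad p_j=\int_{I_j}\lambda(s)\,\mathrm ds,\qquad p=\max_j p_j,\qquad a=\sqrt{2\log k}.$$
The statistics of interest are
$$D_l=\frac{M-N_l}{\sqrt M},\qquad D_l^*=\frac{M-N_l-b_kN/(2k^2)}{\sqrt M},$$
defined arbitrarily when $N=0$. Here $b_k$ estimates the Lipschitz constant $\beta$ below. The two confidence sets consist of the cells for which $D_l$, respectively $D_l^*$, is at most $a+\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function.

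We use the following assumptions.

**(A1)** $k(n)\to\infty$ and $n/k(n)\to\infty$ as $n\to\infty$.

**(A2′)** $k(n)(\log k(n))^2/n\to0$ as $n\to\infty$.

**(A3′)** For some $\beta\ge 0$ and $\varepsilon>0$, we have $|\lambda(t)-\lambda(s)|\le\beta|t-s|$ whenever both $s$ and $t$ are at distance less than $\varepsilon$ from $S$.

**(A4)** $(\beta-b_k)(N/k^3)^{1/2}\to0$ in probability as $m\to\infty$.

Conditions (A1) and (A4) are those of Futschik and Huang, and the primed conditions are weaker than theirs. Their (A2) requires $\log k/\log\log n\to\infty$ and $k(\log n)^4/n\to0$. Their (A3) also requires $\lambda$ to stay away from $\lambda_{\max}$ outside the $\varepsilon$-neighborhood of $S$. They assume (A1)–(A3) in all three parts of the theorem.

**Theorem 1.** *Assume* (A1) *and* (A3′), *and let the index $l=l_k$ be a nonrandom function of $k$.*

(i) *If $p_l=p$ for all $k$, then for every real $x$,*
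$$\liminf_{m\to\infty}P(D_l-a\le x)\ge\Phi(x).$$

(ii) *If $I_l\cap S\ne\emptyset$ for all $k$ and* (A4) *holds, then for every real $x$,*
$$\liminf_{m\to\infty}P(D_l^*-a\le x)\ge\Phi(x).$$

(iii) *Suppose that $S$ contains an interval of positive length, that $I_l\cap S\neq\emptyset$ for all $k$, and that* (A2′) *holds. Then*
$$\lim_{m\to\infty}P(D_l-a\le x)=\Phi(x)\quad\text{for every real }x \tag{1}$$
*if and only if*
$$\delta:=\sqrt{Nk}\,(p-p_l)\to0\quad\text{in probability}. \tag{2}$$
*Condition* (2) *holds if $I_l\subseteq S$ for all large $k$, and thus always for a constant intensity. It also holds whenever $n/k(n)^3\to0$.*

Taking $x=\Phi^{-1}(1-\alpha)$ in (i) and (ii) gives the asymptotic coverage of the two confidence sets.

Futschik and Huang state (1) without condition (2). Their argument treats constant intensities, for which $\delta=0$, and describes the general case as analogous. However, a cell that meets $S$ need not lie inside it, and its bias may then dominate. The following example shows that their statement is false as printed. The coverage bounds are not affected.

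**Proposition 1.** *Let $\lambda^*(t)=1-\operatorname{dist}(t,[1/4,3/4])$ on $[0,1]$, let $k(n)=4\lceil n^{1/4}\rceil+2$, and let $l_k=\lceil k/4\rceil$. Then all hypotheses of Theorem 1(iii) of Futschik and Huang (2005) hold, but $P(D_l-a\le x)\to0$ for every real $x$.*

## 3. Theory

Write $P_n$ for probability conditional on $N=n$. Under $P_n$, the $N_j$ are distributed as the cell counts of $n$ independent observations from $\lambda$, whatever the value of $m$. Since $N\to\infty$ in probability, limits and asymptotic bounds for $P_n$-probabilities concerning the counts carry over to $P$ as $m\to\infty$, by averaging over $N$.

Let $\mu=Np$ and $\mu_j=Np_j$. A maximum is at least an average, so
$$M\ge N/k,\qquad \mu\ge N/k. \tag{3}$$
Shift the examined count to $\tilde N_l=N_l+\mu-\mu_l\ge0$, which has conditional mean $\mu$, and define
$$T=\frac{M-\tilde N_l}{\sqrt M},\qquad U=2\bigl(\sqrt M-\sqrt\mu\bigr),\qquad Z=2\Bigl(\sqrt\mu-\sqrt{\tilde N_l}\Bigr).$$
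Expanding $\tilde N_l=(\sqrt M-(U+Z)/2)^2$ gives the identity on which the proof rests:
$$T=U+Z-\frac{(U+Z)^2}{4\sqrt M}. \tag{4}$$

Both tails of $U$ will be controlled by the function
$$H(r)=\int_\mu^r\log(s/\mu)\,\mathrm ds=r\log(r/\mu)-r+\mu,\qquad r\ge\mu .$$
The inequality $\log y\le y-1$, applied at $y=\sqrt{\mu/s}$ and at $y=s/\mu$, gives $2(1-\sqrt{\mu/s})\le\log(s/\mu)\le s/\mu-1$. Integrating, we get
$$2(\sqrt r-\sqrt\mu)^2\le H(r)\le\frac{(r-\mu)^2}{2\mu}. \tag{5}$$

### 3.1. The coverage bounds

The first lemma is Okamoto's inequality, summed over the cells.

**Lemma 1.** *For all $n\ge1$ and $\eta>0$, we have $P_n(U\ge a+\eta)\le e^{-a\eta}$.*

**Proof.** Let $r=(\sqrt\mu+(a+\eta)/2)^2$ and $y=r/\mu>1$. For every $j$,
$$E_n\,y^{N_j}=(1+p_j(y-1))^n\le e^{\mu(y-1)}=e^{r-\mu}.$$
By Markov's inequality, $P_n(N_j\ge r)\le y^{-r}e^{r-\mu}=e^{-H(r)}$. Summing over $j$, and using (5) and $k=e^{a^2/2}$, we obtain
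$$P_n(U\ge a+\eta)=P_n(M\ge r)\le k\,e^{-(a+\eta)^2/2}\le e^{-a\eta}.\qquad\square$$

**Proof of Theorem 1(i) and (ii).** If $t\in I_l\cap S$ and $k>1/\varepsilon$, then $p\le\lambda(t)/k$ and (A3′) give
$$0\le p-p_l\le\beta\int_{I_l}|s-t|\,\mathrm ds\le\frac{\beta}{2k^2}. \tag{6}$$
In case (i), $p-p_l=0$. Since $1/k\le p\le\lambda_{\max}/k$, in both cases $p_l/p\to1$ and $p_l\to0$.

Under $P_n$, the binomial variable $N_l$ therefore has variance $np_l(1-p_l)\sim\mu$, and $\mu\to\infty$ by (3) and (A1). By the central limit theorem, $W=(\mu_l-N_l)/\sqrt\mu$ is asymptotically standard normal. As $\tilde N_l=\mu-W\sqrt\mu$, it follows that
$$Z=\frac{2W}{1+\sqrt{1-W/\sqrt\mu}}\to\mathcal N(0,1)\quad\text{in distribution}. \tag{7}$$

By (4), $T\le U+Z$. Lemma 1 now gives, for every $\eta>0$,
$$P_n(T-a\le x)\ge P_n(Z\le x-\eta)-e^{-a\eta}\to\Phi(x-\eta).$$
Letting $\eta\downarrow0$ and removing the conditioning, we find
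$$\liminf_{m\to\infty}P(T-a\le x)\ge\Phi(x)\quad\text{for every }x. \tag{8}$$
In case (i), $D_l=T$, so this is the assertion. In case (ii), (6) and (3) show that
$$D_l^*=T+\frac{N\,[\,p-p_l-b_k/(2k^2)\,]}{\sqrt M}\le T+\tfrac12|\beta-b_k|\,(N/k^3)^{1/2}$$
on the event $\{N\ge1,\ k>1/\varepsilon\}$, whose probability tends to one. The last term tends to zero in probability by (A4). Thus (ii) follows from (8) and the continuity of $\Phi$. $\square$

### 3.2. The exact limit

On a flat top, the bound of Lemma 1 is matched from below.

**Lemma 2.** *Assume* (A1) *and* (A2′), *and let $S$ contain an interval of positive length. Then $U-a\to0$ in $P_n$-probability.*

**Proof.** Fix $\eta>0$ and put
$$r_0=\Bigl(\sqrt\mu+\frac{a-2\eta}2\Bigr)^2,\qquad r_1=\Bigl(\sqrt\mu+\frac{a-\eta}2\Bigr)^2 .$$
By Lemma 1, it suffices to prove that $P_n(M\le r_0)\to0$. From (3) and (A2′) we have $a^2/\sqrt\mu\to0$. Hence, for large $n$,
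$$\mu\le r_0<r_1\le4\mu,\qquad r_1-r_0\ge\eta\sqrt\mu,\qquad \frac{r_1-\mu}{\sqrt\mu}=a-\eta+\frac{(a-\eta)^2}{4\sqrt\mu}\le a-\frac\eta2 .$$

Let $Y$ be Poisson with mean $\mu$. For each integer $r\in(r_0,r_1]$, Stirling's bound $r!\le e\sqrt r\,(r/e)^r$ and (5) yield
$$P(Y=r)\ge\frac{e^{-H(r)}}{e\sqrt r}\ge\frac{e^{-(a-\eta/2)^2/2}}{2e\sqrt\mu}.$$
For large $n$ there are at least $\eta\sqrt\mu/2$ such integers. Thus $q=P(Y>r_0)$ satisfies
$$kq\ge\frac{\eta}{4e}\,e^{a\eta/2-\eta^2/8}\to\infty .$$

Extend the $n$ observations to an infinite independent sequence from $\lambda$, and let $\nu$ be an independent Poisson variable with mean $n$. The cell counts $Y_j$ of the first $\nu$ observations are independent Poisson variables with means $\mu_j$, and $Y_j\le N_j$ for all $j$ when $\nu\le n$. For some $c>0$ and all large $n$, at least $ck$ cells lie in $S$, and these have $\mu_j=\mu$. Since $\nu$ is independent of $M$,
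$$P_n(M\le r_0)\,P(\nu\le n)\le P\bigl(\max_jY_j\le r_0\bigr)\le(1-q)^{ck}\le e^{-ckq}\to0 .$$
Finally, $P(\nu\le n)\to1/2$ by the central limit theorem. $\square$

**Proof of Theorem 1(iii).** By Lemma 2 and (7), $U+Z=a+Z+o_P(1)=O_P(a)$ under $P_n$. By (3) and (A2′), the last term in (4) is then $O_P(a^2\sqrt{k/n})=o_P(1)$. Hence, conditionally and therefore also unconditionally,
$$T-a\to\mathcal N(0,1)\quad\text{in distribution}. \tag{9}$$
Also $\sqrt{M/\mu}=1+U/(2\sqrt\mu)\to1$ in probability, and $\mu=N\lambda_{\max}/k$ once $k$ is large. Consequently
$$D_l-T=\frac{N(p-p_l)}{\sqrt M}=\frac{\delta}{\sqrt{\lambda_{\max}}}\,(1+o_P(1)). \tag{10}$$
Thus (2) implies (1). If $I_l\subseteq S$, then $\delta=0$. In general, (6) gives $\delta\le\frac12\beta(N/k^3)^{1/2}$ for large $k$. This proves the two sufficient conditions for (2).

Conversely, suppose that (1) holds. Since $T\le D_l$, (1) and (9) imply $P(T-a\le x<D_l-a)\to0$ for each $x$. Fix $\eta,K>0$. If $D_l-T>\eta$ and $|T-a|\le K$, then $T-a\le x<D_l-a$ for one of the finitely many integer multiples $x$ of $\eta$ in $[-K,K+\eta]$. Therefore
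$$\limsup_{m\to\infty} P(D_l-T>\eta)\le2\Phi(-K).$$
Letting $K\to\infty$ shows that $D_l-T\to0$ in probability, and (2) follows from (10). $\square$

**Proof of Proposition 1.** Here $S=[1/4,3/4]$ and $\lambda_{\max}=16/15$. Conditions (A1) and (A2) hold because $k\sim4n^{1/4}$, and (A3) holds with $\beta=16/15$ and $\varepsilon=1/8$. Since $k\equiv2\pmod4$, the midpoint of $I_l$ is $1/4\in S$, and
$$p-p_l=\lambda_{\max}\int_0^{1/(2k)}s\,\mathrm ds=\frac{\lambda_{\max}}{8k^2}.$$
Hence $\delta=\frac18\lambda_{\max}(N/k^3)^{1/2}\to\infty$ in probability. Relations (9) and (10) were derived without (2), and they show that $D_l-a\to\infty$ in probability. $\square$
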